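\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\acc}{acc}

\title{Self-Labeling Beyond the $\log B$ Barrier:\\ The Capacity of Mutual Information Regularized Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much information Mutual Information Regularized Assignment (MIRA) can learn from mini-batches of size $B$.
The batch estimate that MIRA rewards never exceeds $\log B$, and pseudo-labels that are equipartitioned in each batch never carry more than $\log B$ nats.
We prove that the limit for MIRA is $\kappa\log B$, where $\kappa=\beta\tau_t/(\tau_t-\tau_s)$ depends only on its trade-off coefficient and its two temperatures.
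The upper bound holds for any data and any network whose predictions stay above a fixed fraction of their mean.
The constant $\kappa$ is attained by the mean training dynamics of an unconstrained student with a small step size, started from small Gaussian logits.
This holds for balanced classes with arbitrary connected augmentation graphs, at every positive noise level below the collapse threshold.
The critical batch size for $m$ classes is therefore $m^{1/\kappa}$, which is $m^{5/6}$ at the published hyperparameters.
With nearly equal temperatures, weak noise and enough prototypes, two samples per batch suffice for any number of classes.
\end{abstract}

\section{Introduction}
Many self-supervised learning (SSL) methods are motivated by information maximization, but they see the data one mini-batch at a time.
The mutual information (MI) between a label and the index of a sample in a batch of size $B$ is at most $\log B$.
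The same cap applies to the InfoNCE bound~\cite{oord,poole}, and it is a common explanation for the large batches used in SSL.

For clustering-based methods the cap can restrict the labels themselves.
SeLa~\cite{sela} and SwAV~\cite{swav} prevent collapse by giving all clusters equal mass.
When this is enforced in every batch, no amount of training can put more than $\log B$ nats into the pseudo-labels.
Lee et al.~\cite{mira} introduced MIRA, which replaces the constraint by a reward for batch MI.
When they reduced $B$ from 4096 to 512, SwAV lost 4.2 points of ImageNet accuracy, while MIRA without a momentum network lost 2.4.
They suggested equipartition as the cause.

However, MIRA's reward also saturates at $\log B$, and its convergence theorem concerns the assignment in a single batch.
This leaves the premise of the method open.
Does repeating the assignment maximize information about the whole dataset, and how far can it go?

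In this paper, we show that MIRA passes the barrier by an exact multiplicative factor,
\[
\kappa=\frac{\beta}{1-\tau_s/\tau_t}.
\]
Roughly, each round can add $\beta\log B$ nats, and the teacher retains a fraction $\tau_s/\tau_t$ of what earlier rounds added.
The main difficulty is to show that training from an uninformative start collects the whole geometric series.
In the relevant regime, any given class is absent from almost every batch.
We follow the stop-gradient dynamics from random initialization into an invariant set, without assuming that they converge.

We make the following contributions:
\begin{itemize}[leftmargin=5.5mm]
\item We bound the information in MIRA's pseudo-labels by $\kappa\log B+O(1)$, for any architecture and any number of prototypes, under a floor on the predictions (Theorem~\ref{thm:upper}).
\item We prove that training from Gaussian logits learns and keeps almost all the information about $m=B^\nu$ classes, for every $1<\nu<\kappa$ (Theorem~\ref{thm:main}). The condition $\kappa>1$ is also necessary for leaving the collapsed state (Proposition~\ref{prop:collapse}).
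\item We prove that the clustering error vanishes after a weak hint, on irregular graphs (Theorem~\ref{thm:hint}). We also give a regime in which $B=2$ yields high accuracy from a random start (Theorem~\ref{thm:two}).
\end{itemize}

\section{Related works}
\paragraph{Self-labeling}
SeLa~\cite{sela} and SwAV~\cite{swav} assign pseudo-labels by optimal transport, and DINO~\cite{dino} centers and sharpens a teacher.
From Lee et al.~\cite{mira} we take the algorithm and its optimality condition.
Dai et al.~\cite{ghost} interpret SwAV and DINO as power iterations for the augmentation operator.
Rusak et al.~\cite{rusak} show in a small model that the ratio of student and teacher temperatures governs the stability of self-learning.

\paragraph{Theory of collapse and recovery}
We describe data by an augmentation graph, following HaoChen et al.~\cite{haochen}, whose guarantees concern minimizers of a contrastive loss.
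Stop-gradient dynamics have been analyzed for linear and shallow networks~\cite{tian,wen}.
Arbel et al.~\cite{peira} treat unconstrained encoders with a linear predictor and characterize the stable equilibria.
These analyses do not address assignments that couple the samples of a batch.

\paragraph{Information and batch size}
McAllester and Stratos~\cite{ms} prove that distribution-free, high-confidence lower bounds on MI from $B$ samples are $O(\log B)$.
Our results are consistent with theirs, since we accumulate information over many batches and certify nothing from one.
Contrastive methods reduce their dependence on $B$ by changing the loss~\cite{song,flat}, or by storing features or running normalizers~\cite{moco,sogclr}.
The closest guarantee is that of Yuan et al.~\cite{sogclr}, who reach approximate stationary points of a global contrastive objective with small batches.
We study the information actually learned, with no memory other than the student.
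To our knowledge, no matching upper and lower bounds above $\log B$ were known for a self-labeling method.

\section{Method}
We first define the pseudo-labels and then the training dynamics.

\subsection{Mini-batch pseudo-labeling}
Let $\mu$ be a distribution with full support on a finite set of views, and write $\bar f=\E_\mu f$.
Each view $x$ has a hidden class $c(x)\in[m]$.
The student outputs a positive probability vector $q(x)$ over $K$ prototypes, using temperature $\tau_s$.
The teacher uses the same logits with temperature $\tau_t>\tau_s$, so its output is $p_j(x)\propto q_j(x)^{\tau_s/\tau_t}$.

Draw $X_1,\dots,X_B$ independently from $\mu$.
For $\beta\in(0,1)$, MIRA chooses probability vectors $W_1,\dots,W_B$ that minimize
\begin{equation}\label{eq:mira}
\frac1B\sum_i D_{\rm KL}\big(W_i\,\|\,p(X_i)\big)-\frac\beta B\sum_i D_{\rm KL}\big(W_i\,\|\,\overline W\big),
\qquad \overline W=\frac1B\sum_iW_i .
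\end{equation}
The second average is the batch MI.
We use the parameters
\[
\gamma=\frac{\tau_s}{\tau_t},\qquad \alpha=\frac1{1-\beta},\qquad s=\alpha\gamma,\qquad \kappa=\frac\beta{1-\gamma}.
\]
Note that $\kappa>1$ if and only if $s>1$.
The values $\tau_s=0.1$, $\tau_t=0.225$, $\beta=2/3$ of~\cite{mira} give $s=4/3$ and $\kappa=6/5$.

Let $X=X_1$ and draw its pseudo-label $Y$ from $W_1$.
Given $X=x$, the law of $Y$ is
\[
w(x)=\E[W_1\mid X_1=x].
\]
We evaluate $Y$ by its population MI and by its accuracy, $\acc=\max_{f:[K]\to[m]}\PP(f(Y)=c(X))$.

\subsection{Training dynamics}
Let $T(x,\cdot)$ be the law of the second view of a positive pair, given the first view $x$.
Pairs are exchangeable, so $\mu$ is stationary for $T$.
With the teacher frozen, the expected swapped prediction loss is minimized by the student $Tw$.
We study
\begin{equation}\label{eq:dyn}
q_{t+1}=(1-\eta)q_t+\eta\,Tw_t,\qquad 0<\eta\le1,
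\end{equation}
and write $Y_t$ and $\acc_t$ for the label and accuracy in round $t$.
For $\eta=1$, the student fits the current pseudo-labels as well as possible.
For $\eta<1$, it minimizes a discounted sum of past losses, as in online EM~\cite{cappe} and temporal ensembling~\cite{laine}.

\paragraph{Escaping collapse}
Let $\Pi f=\bar f$. This is the kernel of a false positive pair, whose two views are independent.

\begin{prop}\label{prop:collapse}
Let $T=(1-\delta)T_0+\delta\Pi$ for a Markov kernel $T_0$ and $\delta\in[0,1)$.
If $s(1-\delta)\le1$, every trajectory that starts sufficiently near the uniform prediction converges to it.
In particular, this happens for all data when $\kappa\le1$.
\end{prop}

\paragraph{Comparison to equipartition}
Any assignment with $\overline W_j=1/K$ has $W_{ij}\le B/K$.
If every class has mass at most $\pi$, this gives the elementary bounds
\begin{equation}\label{eq:equi}
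I(X;Y)\le\E\log\big(Kw_Y(X)\big)\le\log B,\qquad \acc\le B\pi .
\end{equation}
They hold for every teacher, temperature and $K$.

\section{Results}
We describe the data (Sec.~\ref{sec:data}), state the theorems (Sec.~\ref{sec:main}), and explain the mechanism (Sec.~\ref{sec:analysis}).
All proofs are in the Appendix.

\subsection{Data models}\label{sec:data}
A \emph{$\delta$-noisy class graph} has $m$ classes of $n$ views each, uniform $\mu$, and $T=(1-\delta)T_0+\delta\Pi$.
Here $T_0$ preserves the classes and is irreducible on each of them.
We assume nothing about $n$ or about expansion, and different classes may have different graphs.

More generally, a graph is \emph{$\Lambda$-balanced} if the following hold:
\begin{itemize}[leftmargin=5.5mm,itemsep=0pt]
\item every class has mass between $1/(\Lambda m)$ and $\Lambda/m$;
\item from every view, $T$ stays in the same class with probability at least $1/\Lambda$;
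\item $T(x,x')\ge\mu(x')/\Lambda$ always, and $T(x,x')\le\Lambda\mu(x')$ when $c(x)\ne c(x')$.
\end{itemize}

\emph{Gaussian initialization} means $q_0(x)=\operatorname{softmax}(\sigma g(x))$, where all $g_j(x)$ are independent standard normals.

\subsection{Main results}\label{sec:main}
\paragraph{Upper bound}
The first theorem does not depend on how the network was trained.

\begin{theorem}\label{thm:upper}
Suppose $q_j(x)\ge\delta\bar q_j$ for all $x,j$, where $\delta>0$, and every class has mass at most $\pi$. Then
\[
I(X;Y)\le\kappa\log B+\frac\gamma{1-\gamma}\log\frac1\delta,
\qquad
\acc\le2\Big(\delta^{-\gamma}(B^\kappa\pi)^{1-\gamma}\Big)^{1/(2-\beta)} .
\]
\end{theorem}

Some floor is needed, since a teacher that is already nearly one-hot on $m$ balanced classes passes on nearly $\log m$ nats.
On a $\delta$-noisy class graph, the floor holds at a small initialization and is preserved by Eq.~\ref{eq:dyn}, because $Tw\ge\delta\bar w$.

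\paragraph{Learning from random initialization}
Our main theorem shows that the constant $\kappa$ is attained.

\begin{theorem}\label{thm:main}
Fix $1<\nu<\kappa$, $\varepsilon>0$ and $0<\delta<1-1/s$.
There is $\eta_0=\eta_0(\beta,\gamma,\nu,\varepsilon)>0$ such that the following holds for every fixed $\eta\le\eta_0$.

Let $B\to\infty$ and $K=m=\lfloor B^\nu\rfloor$, and take any $\delta$-noisy class graph with $m$ classes.
With probability $1-o(1)$ over $g$, for all sufficiently small $\sigma>0$, Gaussian initialization gives
\[
I\big(c(X);Y_t\big)\ge(1-\varepsilon)\log m\qquad\text{for all }t\ge C\log(1/\sigma).
\]
The constant $C$ does not depend on $B$ or on the graph.
\end{theorem}

Both thresholds are sharp.
For $\delta\ge1-1/s$, training collapses by Proposition~\ref{prop:collapse}.
For $\nu>\kappa$, Theorem~\ref{thm:upper} limits the labels to a fraction $\kappa/\nu+o(1)$ of the class information.
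Thus the critical batch size for learning almost all of this information is $m^{1/\kappa}$, whereas equipartition needs $m^{1-o(1)}$.
The exponent $1/\kappa$ tends to zero as $\tau_t$ decreases to $\tau_s$.

\paragraph{Recovery from a weak hint}
On irregular graphs, MIRA turns a vanishing accuracy into a vanishing error.

\begin{theorem}\label{thm:hint}
Fix $1<\nu<\kappa$, $0<y<\nu$, $\Lambda\ge1$ and $\eta\in(0,1)$.
Take a $\Lambda$-balanced graph with $K=m=\lfloor B^\nu\rfloor$.
Suppose that, uniformly in $x$ and $j$, $Kq_{0,j}(x)$ equals $B^{y+o(1)}$ for $j=c(x)$ and $B^{o(1)}$ otherwise.
Then there is $t_0$, independent of $B$, such that for large $B$
\[
\PP\big(Y_t\ne c(X)\big)\le B^{-(1-\gamma)(\kappa-\nu)/4}\qquad\text{for all }t\ge t_0 .
\]
\end{theorem}

\paragraph{Training with two samples}
The last theorem applies to every finite number of classes.

\begin{theorem}\label{thm:two}
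Let $B=2$, $\eta=1$ and $\kappa>1$.
Take a $\delta$-noisy class graph with $n=1$, $m\ge2$ and $\delta\ge0$, and use Gaussian initialization with any $\sigma>0$.
For each $t$, $\acc_t$ converges in probability to a constant $A_t$ as $K\to\infty$, and
\[
\liminf_{t\to\infty}A_t\ge1-C_\beta\big(\delta+m(1-\gamma)\big)\log m ,
\]
where $C_\beta$ depends only on $\beta$.
\end{theorem}

In the same setting, equipartition has accuracy at most $2/m$ by Eq.~\ref{eq:equi}.

\subsection{Analysis}\label{sec:analysis}
\paragraph{Where the exponent comes from}
Suppose a prototype prefers one rare class by a factor $B^y$.
If a sample of that class has a small share of the prototype's mass in the batch, MIRA raises the preference to the power $s$.
If the sample dominates that mass, the marginal term in Eq.~\ref{eq:mira} reduces the power to $\gamma$.
The sample still gains a factor $B^\beta$ over samples that must share the prototype.
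We prove that, up to small errors,
\begin{equation}\label{eq:y}
y\longmapsto y^+=\min\{\psi(y),\nu\},\qquad \psi(y)=\min\{sy,\ \gamma y+\beta\}.
\end{equation}
The positive fixed point of $\psi$ is $\kappa$.

\paragraph{Why a small step helps}
The recursion requires each prototype to have a few preferred classes and an almost flat background.
Gaussian logits do not start this way.
However, small logits grow by a factor $1+O(\eta)$ per round, while large ones grow by a factor close to $s$.
The extreme entries therefore separate while the bulk is still nearly uniform.
Afterwards, false positive pairs keep the background flat enough to maintain the gain.

\section{Discussion}
\paragraph{Conclusion}
Replacing equipartition by MI regularization changes the exponent that relates batch size to the number of learnable classes.
The exponent is $\beta\tau_t/(\tau_t-\tau_s)$, and it exceeds one whenever MIRA can leave the collapsed state.

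\paragraph{Limitation}
Theorems~\ref{thm:main}--\ref{thm:two} concern an unconstrained student and updates averaged over batches.
The step $\eta$ averages probabilities, which differs from a moving average of network weights.
The admissible $\sigma$ in Theorem~\ref{thm:main} depends on the graph and on $g$, and Theorem~\ref{thm:two} gives no bound on $K$.
We measure the pseudo-labels, so our upper bounds do not limit a linear probe on the backbone.
Eq.~\ref{eq:equi} assumes exact equipartition without a queue.
The results identify a mechanism for the small-batch advantage reported in~\cite{mira}, but we have not tested its size at practical values of $B$.

\begin{thebibliography}{99}\small
\bibitem{peira} M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
\bibitem{sela} Y. Asano, C. Rupprecht, A. Vedaldi. Self-labelling via simultaneous clustering and representation learning. ICLR, 2020.
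\bibitem{ba} D. Barber, F. Agakov. The IM algorithm: a variational approach to information maximization. NeurIPS, 2003.
\bibitem{cappe} O. Capp\'e, E. Moulines. On-line expectation--maximization algorithm for latent data models. JRSS B, 2009.
\bibitem{swav} M. Caron et al. Unsupervised learning of visual features by contrasting cluster assignments. NeurIPS, 2020.
\bibitem{dino} M. Caron et al. Emerging properties in self-supervised vision transformers. ICCV, 2021.
\bibitem{flat} J. Chen et al. Simpler, faster, stronger: Breaking the log-K curse on contrastive learners with FlatNCE. arXiv:2107.01152, 2021.
\bibitem{ghost} B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
\bibitem{haochen} J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
\bibitem{moco} K. He et al. Momentum contrast for unsupervised visual representation learning. CVPR, 2020.
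\bibitem{laine} S. Laine, T. Aila. Temporal ensembling for semi-supervised learning. ICLR, 2017.
\bibitem{mira} D. H. Lee, S. Choi, H. Kim, S.-Y. Chung. Unsupervised visual representation learning via mutual information regularized assignment. NeurIPS, 2022.
\bibitem{ms} D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.
\bibitem{oord} A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem{poole} B. Poole et al. On variational bounds of mutual information. ICML, 2019.
\bibitem{rusak} E. Rusak et al. If your data distribution shifts, use self-learning. arXiv:2104.12928, 2021.
\bibitem{song} J. Song, S. Ermon. Multi-label contrastive predictive coding. NeurIPS, 2020.
\bibitem{tian} Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. ICML, 2021.
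\bibitem{wen} Z. Wen, Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. NeurIPS, 2022.
\bibitem{sogclr} Z. Yuan et al. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. ICML, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The optimality condition}
Put $h=Kq$, $U=KW$ and $u=Kw$, so that every row has average one.
Columns are indexed by prototypes.
Write $h_{ij}=h_j(X_i)$, and let $h^+=(1-\eta)h+\eta Tu$ be the next state.

Proposition~1 of~\cite{mira} states that Eq.~\ref{eq:mira} has a unique minimizer, characterized by
$W_{ij}\propto p_j(X_i)^\alpha\,\overline W_j^{\,1-\alpha}$ within each row.
Hence there are $a_i>0$ such that
\begin{equation}\label{eq:kkt}
U_{ij}=a_i^\alpha h_{ij}^s\,\overline U_j^{\,1-\alpha},\qquad
\overline U_j^{\,\alpha}=\avg_l a_l^\alpha h_{lj}^s,\qquad
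U_{ij}\le B^\beta a_ih_{ij}^\gamma .
\end{equation}
The second formula is the average of the first, and the third uses $\overline U_j\ge U_{ij}/B$.
We often use $\alpha\beta=\alpha-1$.
Define
\[
\hat a=(\avg_l a_l^\alpha)^{1/\alpha},\qquad D_j=\avg_l h_{lj}^s,\qquad V_{ij}=h_{ij}^sD_j^{-\beta},\qquad R_i=\avg_jV_{ij}.
\]

\begin{lemma}\label{lem:comp}
If $R_-\le R_i\le R_+$ for all $i$, then
$R_-^{\alpha-1}R_+^{-\alpha}\le U_{ij}/V_{ij}\le R_+^{\alpha-1}R_-^{-\alpha}$.
\end{lemma}
\begin{proof}
If $a_i$ is the largest multiplier, Eq.~\ref{eq:kkt} gives $U_{ij}\ge a_iV_{ij}$.
Averaging over $j$ gives $a_i\le1/R_-$.
Likewise the smallest multiplier is at least $1/R_+$.
Substitute both bounds into Eq.~\ref{eq:kkt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $N=\avg_j\bar h_j^\gamma$, $r_j=\bar h_j^\gamma/(KN)$ and $d_i=\delta^\gamma Na_i$.
Then $r$ is a probability vector.
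The floor gives $1=\avg_j\overline U_j\ge\hat a\delta^\gamma N$, so $\E d_1^\alpha\le1$ by exchangeability.
By Eq.~\ref{eq:kkt},
\begin{equation}\label{eq:point}
W_{1j}\le\delta^{-\gamma}B^\beta d_1\,r_j\,\big(h_j(X)/\bar h_j\big)^\gamma .
\end{equation}
Condition on $X$ and take logarithms.
Jensen's inequality gives $\E\log\E[d_1\mid X]\le0$, so
\[
I(X;Y)\le\E\log\frac{w_Y(X)}{r_Y}\le\log(\delta^{-\gamma}B^\beta)+\gamma\,\E\log\frac{h_Y(X)}{\bar h_Y}.
\]
Each $\mu h_j/\bar h_j$ is a probability distribution on views.
The last expectation is therefore at most $I(X;Y)$, by nonnegativity of KL divergence as in~\cite{ba}.
Rearranging proves the first claim.

For the second claim, fix a decoder $f$ and a number $L>0$.
We have $\PP(d_1>L)\le L^{-\alpha}$.
H\"older's inequality gives $\E[(h_j/\bar h_j)^\gamma\mathbf 1\{c(X)=f(j)\}]\le\pi^{1-\gamma}$.
Thus Eq.~\ref{eq:point} yields $\acc\le L^{-\alpha}+LA$, where $A=\delta^{-\gamma}B^\beta\pi^{1-\gamma}$.
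Take $L=A^{-1/(\alpha+1)}$ and note that $\alpha/(\alpha+1)=1/(2-\beta)$. \qed

\subsection{Linearization and proof of Proposition~\ref{prop:collapse}}
Write $h=1+\phi$, where $r=\|\phi\|_\infty$ is small.
The constants below do not depend on $B$, $K$ or the graph.
In every batch,
\[
V_{ij}=1+s\phi_{ij}-\beta s\avg_l\phi_{lj}+O(r^2).
\]
The rows of $\phi$ average to zero, so $R_i=1+O(r^2)$.
By Lemma~\ref{lem:comp}, $U$ has the same expansion as $V$.
Taking conditional expectations gives
\[
u=1+s(1-\beta/B)(\phi-\bar\phi)+\gamma\bar\phi+O(r^2).
\]
Put $\rho=1-\delta$.
Then $\phi^+=\mathcal A\phi+O(r^2)$, where
\begin{equation}\label{eq:lin}
\mathcal A^t=\big[(1-\eta)I+\eta\rho s(1-\beta/B)T_0\big]^t(I-\Pi)+(1-\eta+\eta\gamma)^t\,\Pi .
\end{equation}
The bracket is a Markov kernel multiplied by $\lambda_B=1-\eta+\eta\rho s(1-\beta/B)$.
If $\rho s\le1$, then $\lambda_B<1$, so $\mathcal A$ has spectral radius less than one.
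This proves the proposition. \qed

\subsection{Amplification and proof of Theorem~\ref{thm:hint}}
In this subsection, $1<\nu<\kappa$, $\eta\in(0,1)$ and $\Lambda$ are fixed, $K=m=\lfloor B^\nu\rfloor$, and $B$ is large.
On a $\Lambda$-balanced graph, for $f\ge0$ and a view $x$ in class $c$,
\begin{equation}\label{eq:T}
\Lambda^{-1}\max\{\bar f,\ \min\nolimits_cf\}\le Tf(x)\le\max\nolimits_cf+\Lambda\bar f ,
\end{equation}
where $\min_c$ and $\max_c$ range over the views of that class.

Take a tolerance $\xi$ with $(\log B)^{-1/2}\le\xi\le(\nu-1)/4$.
We write $A\lesssim A'$ if $A\le B^{C\xi}A'$, with $C$ depending only on $\beta$ and $\gamma$.
Since $B^\xi\to\infty$, this notation absorbs all fixed constants, including $\Lambda$, $1/\eta$ and $1/(1-\eta)$.

Let $S\subset[m]\times[m]$ have at most $B^\xi$ elements in each row and column, and put $S(x)=\{j:(c(x),j)\in S\}$.
A view $x$ \emph{touches} the columns in $S(x)$, and its other entries are \emph{off $S$}.
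For $0\le y\le\nu$, call $h$ \emph{$(y,\xi)$-planted on $S$} if there is a set of \emph{ordinary} classes, of total mass at least $3/4$, such that:
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item $h\ge B^{-\xi}$ everywhere;
\item $\sum_{j\in S(x)}h_j(x)\ge B^{y-\xi}$ for every $x$;
\item $h\le B^{y+\xi}$ on the ordinary classes;
\item each column $j$ has an ordinary class $o(j)$, with $(o(j),j)\in S$, on which $h_j\ge B^{y-\xi}$.
\end{enumerate}
We use two alternative conditions on the background:
\begin{itemize}[leftmargin=10mm,itemsep=0pt]
\item[(Q1)] $h\le B^\xi$ off $S$;
\item[(Q2)] $sy\le\nu$, and all row averages and all column means under $\mu$ of $h^s\mathbf 1_{\text{off }S}$ are at most $B^\xi$.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $h$ be $(y,\xi)$-planted on $S$ and satisfy (Q1) or (Q2).
Then $h^+$ is $(y^+,C\xi)$-planted on $S$, where $y^+$ is given by Eq.~\ref{eq:y} and $C=C(\beta,\gamma)$.
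Moreover, $h_j^+(x)\lesssim\max_{c(x)}h_j^s$ off $S$.
\end{lemma}
\begin{proof}
Under either condition, the row and column means of $h^s\mathbf 1_{\text{off }S}$ are $\lesssim1$.
For a batch, put
\[
r_i=(a_i/\hat a)^\alpha,\qquad b_i=\hat ar_i,\qquad
F_i(z)=\min\{z^s,(B/r_i)^\beta z^\gamma\},\qquad M_i=\max_{j\in S(X_i)}h_{ij}.
\]

\emph{Upper bounds.}
By (P1), $\overline U_j\gtrsim\hat a$, and averaging over $j$ gives $\hat a\lesssim1$.
Eq.~\ref{eq:kkt} then gives $U_{ij}\lesssim b_iF_i(h_{ij})$.
Averaging a row,
\begin{equation}\label{eq:row}
1\lesssim b_i\big(1+F_i(M_i)/m\big).
\end{equation}

The batch touches at most $B^{1+\xi}\le m/2$ columns.
The sum of $\overline U_j^{\,\alpha}$ over the untouched columns is $\lesssim m\hat a^\alpha$.
So at least $m/4$ columns have $\overline U_j\lesssim\hat a$, and in those columns $U_{ij}\gtrsim b_i$.
It follows that $b_i\lesssim1$ and $a_i^\alpha=b_i\hat a^{\alpha-1}\lesssim1$.
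These bounds hold in every batch, so
\begin{equation}\label{eq:up}
u\lesssim\min\{h^s,\ B^\beta h^\gamma,\ m\},\qquad \bar u_j\lesssim1+m\cdot\Lambda B^\xi/m\lesssim1 .
\end{equation}

\emph{Lower bounds.}
Condition on $X_1=x$.
With probability at least $1/2$, the following three events occur together.
\begin{itemize}[leftmargin=5.5mm,itemsep=0pt]
\item No other sample touches a column of $S(x)$. This fails with probability at most $\Lambda B^{1+2\xi}/m=o(1)$.
\item At least half of the samples are ordinary. This fails with probability $o(1)$.
\item $B^{-1}\sum_{l\ge2}h_{lj}^s\mathbf 1\{j\notin S(X_l)\}\lesssim1$ for all $j\in S(x)$. By Markov's inequality and a union bound, this fails with probability at most $1/10$.
\end{itemize}
Consider such a batch and put $N=1+B^{\psi(y)}/m$.
Since $\avg_ir_i=1$, some ordinary sample has $r_i\le2$.
For that sample, Eq.~\ref{eq:row} and (P3) give $\hat aN\gtrsim1$.

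For $j\in S(x)$, the other samples contribute $\lesssim\hat a^\alpha$ to $\overline U_j^{\,\alpha}$.
Under (Q1) this is immediate.
Under (Q2) we have $N\lesssim1$, hence $a_l\lesssim1\lesssim\hat a$, and the third event applies.
Therefore
\[
U_{1j}\gtrsim b_1h_{1j}^s\big(1+r_1h_{1j}^s/B\big)^{-\beta}\gtrsim b_1F_1(h_{1j})\qquad(j\in S(x)).
\]

By (P2), $M_1\gtrsim B^y$.
If $r_1\ge1$, the bounds $b_1\lesssim1$ and $U_{1j}\le m$ give
\[
1\gtrsim b_1\big(1+F_1(M_1)/m\big)\gtrsim r_1^{1-\beta}\hat aN\gtrsim r_1^{1-\beta}.
\]
So in all cases $r_1\lesssim1$, and $F_1(M_1)\gtrsim B^{\psi(y)}$.
By Eq.~\ref{eq:row}, every $j\in S(x)$ with $h_{1j}\gtrsim M_1$ satisfies
\[
U_{1j}\gtrsim\frac{F_1(M_1)}{1+F_1(M_1)/m}\gtrsim B^{y^+}.
\]
This applies to the column attaining $M_1$.
By (P3) and (P4), it also applies to $j$ whenever $x$ lies in $o(j)$.

Thus $u$ satisfies (P2) and (P4) with parameters $(y^+,C\xi)$.
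Eq.~\ref{eq:T} transfers these to $h^+$.
Property (P1) follows from $h^+\ge(1-\eta)h$.
Property (P3) and the bound off $S$ follow from Eqs.~\ref{eq:T} and~\ref{eq:up}, because $y^+\ge y$ and $h\gtrsim1$.
\end{proof}

The tolerance grows with each use of Lemma~\ref{lem:step}, so the lemma controls only a bounded number of rounds.
For later rounds we use an invariant set.
Put
\[
\Delta=\beta-(1-\gamma)\nu=(1-\gamma)(\kappa-\nu)>0,\qquad \zeta=\min\{\Delta/(2s),\ \nu-1\}.
\]

\begin{lemma}\label{lem:trap}
Fix $\xi>0$ sufficiently small in terms of $\beta,\gamma,\nu$, and classes $o(j)$ with $(o(j),j)\in S$.
The following conditions are jointly preserved by $h\mapsto h^+$:
\[
h\ge B^{-\zeta},\qquad h\le B^{3\xi}\text{ off }S,\qquad
\sum_{j\in S(x)}h_j(x)\ge B^{\nu-\xi}\text{ for all }x,\qquad h_j\ge B^{\nu-\zeta}\text{ on }o(j).
\]
They imply $\PP(Y\notin S(X))\le B^{-\Delta/4}$.
\end{lemma}
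\begin{proof}
Call a batch good if every column is touched at most $B^\xi$ times.
Given $X_1$, the number of other samples touching a fixed column is binomial with mean at most one.
The probability of a bad batch therefore decays faster than any power of $B$.
Since $U\le m$, bad batches are negligible below.

In a good batch, $D_j\lesssim B^{s\nu-1}$.
Every row has an entry $\gtrsim B^\nu$, so
\[
R_i\gtrsim B^{-\nu+s\nu-\beta(s\nu-1)}=B^\Delta .
\]
On $S$ we have $V_{ij}\le B^\beta m^\gamma$, and off $S$ we have $V_{ij}\lesssim B^{\beta s\zeta}\le B^{\Delta/2}$.
Hence also $R_i\lesssim B^\Delta$.
Lemma~\ref{lem:comp} gives $B^{-\Delta}V\lesssim U\lesssim B^{-\Delta}V$.

In particular, $u\lesssim B^{-\Delta/2}$ off $S$.
This proves the probability bound.
It also gives $\sum_{j\in S(x)}u_j(x)\ge m/2$ and $\bar u_j\le1+\Lambda B^\xi$.

Now let $X_1$ lie in $o(j)$.
With probability at least $1/2$, the batch is good and no other sample touches $j$.
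Then $D_j\lesssim h_{1j}^s/B$, because $h_{1j}\ge B$.
Consequently
\[
u_j\gtrsim B^{-\Delta+\beta+\gamma(\nu-\zeta)}=B^{\nu-\gamma\zeta}\text{ on }o(j),\qquad \bar u_j\gtrsim B^{-\gamma\zeta}.
\]
Choose $\xi$ so that the hidden exponents are less than $(1-\gamma)\zeta$.
By Eq.~\ref{eq:T}, $Tu$ satisfies all four conditions.
They define a convex set, so $h^+$ satisfies them too.
\end{proof}

\begin{prop}\label{prop:amp}
For every $y_0>0$ there are $\xi_0>0$ and $t_0$, depending only on $\beta,\gamma,\nu,y_0$, with the following property.
Fix $\xi\le\xi_0$.
If $h_0$ is $(y,\xi)$-planted on $S$ with $y\ge y_0$ and satisfies (Q1), then $\PP(Y_t\notin S(X))\le B^{-\Delta/4}$ for all $t\ge t_0$.
\end{prop}
\begin{proof}
Each use of Eq.~\ref{eq:y} either reaches $\nu$ or increases $y$ by at least $\min\{(s-1)y_0,\Delta\}$.
So $y$ reaches $\nu$ within a bounded number $t_0$ of steps.
By Lemma~\ref{lem:step}, $h_{t_0}$ is $(\nu,C^{t_0}\xi)$-planted and satisfies (Q1) with that tolerance.
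For small $\xi_0$, Lemma~\ref{lem:trap} applies with tolerance $C^{t_0}\xi\le\zeta$.
\end{proof}

Theorem~\ref{thm:hint} is the case in which $S$ is the diagonal and all classes are ordinary. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
A $\delta$-noisy class graph is $\Lambda$-balanced with $\Lambda=\max\{1/\delta,1/\rho\}$, where $\rho=1-\delta$.
We show that the trajectory reaches a state covered by Proposition~\ref{prop:amp}.

\paragraph{Constants}
Set $\theta=1/(40\nu s^2)$ and $y_0=\theta\nu/s$.
Take $\xi=\min\{\xi_0,\varepsilon/2\}$ and an integer $k\ge1$ with $s^{1-k}\le\xi/2$.
Put $\lambda=1+\eta(\rho s-1)>1$.
Since $\lambda\le1+\eta(s-1)$, we can choose $\eta_0<1$, independently of $\delta$, such that
\[
\lambda^3\le s,\qquad \nu(1-\lambda^{-2k})\le\xi/2 .
\]
From now on, constants may depend on all fixed parameters, but not on $B$ or the graph.

\paragraph{The random event}
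Let $Z_{cj}=n^{-1/2}\sum_{x:c(x)=c}g_j(x)$ and $z_*=\sqrt{2\log m}$.
The $Z_{cj}$ are independent standard normals.
Call class $c$ ordinary if $\max_j|Z_{cj}|\le z_*$, and define
\[
S_1=\{(c,j):|Z_{cj}|\ge z_*-1\},\qquad S=\{(c,j):|Z_{cj}|\ge z_*/\lambda^k\}.
\]
For large $B$, $S_1\subset S$.
With probability $1-o(1)$, the following hold.
\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item $\max|Z_{cj}|+1\le2z_*$. All row and column averages of $Z$ are $o(1)$, and those of $e^{Z^2/10}$ are at most $2$.
\item At least $3/4$ of the classes are ordinary. Every row has an entry $\ge z_*-1$, and every column has such an entry in an ordinary row.
\item Every row and column contains at most $e^{2z_*}=B^{o(1)}$ elements of $S_1$ and at most $B^\xi$ elements of $S$.
\end{enumerate}
The first two claims of (G1) are Gaussian tail bounds.
For the third, $e^{Z^2/10}$ has mean $\sqrt{5/4}$ and a finite fourth moment, so each average exceeds $2$ with probability $O(m^{-2})$.
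Property (G2) follows from independence, $\PP(|Z|>z_*)=o(1/m)$, and $m\,\PP(z_*-1\le Z\le z_*)\gg\log m$.
For (G3), the expected counts are at most $e^{z_*}$ and $B^{\xi/2}$, and Chernoff's bound applies.
Fix $g$ in this event.

\paragraph{Step 1: the linear phase}
For large $B$, $\lambda_B$ is bounded away from one, and Eq.~\ref{eq:lin} gives $\|\mathcal A^t\|_\infty\le3\lambda_B^t$.
As long as $\lambda_B^t\|\phi_0\|_\infty$ is below a small constant, induction gives $\|\phi_t\|_\infty\le4\lambda_B^t\|\phi_0\|_\infty$ and
\begin{equation}\label{eq:quad}
\|\phi_t-\mathcal A^t\phi_0\|_\infty\le C\sum_{l<t}\lambda_B^{t-1-l}\big(\lambda_B^l\|\phi_0\|_\infty\big)^2\le C'\big(\lambda_B^t\|\phi_0\|_\infty\big)^2 .
\end{equation}

The Markov kernel in Eq.~\ref{eq:lin} is lazy and irreducible on each class.
Hence $\mathcal A^t/\lambda_B^t$ converges to class averaging minus $\Pi$.
Let $\widetilde Z$ be $Z$ centered in both rows and columns, regarded as a function of the view.
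Then $\mathcal A\widetilde Z=\lambda_B\widetilde Z$, and $\widetilde Z=Z+o(1)$ uniformly by (G1).

With $B$, the graph and $g$ fixed, $\phi_0=\sigma(g-\avg_jg_j)+O(\sigma^2)$ as $\sigma\to0$.
Apply Eq.~\ref{eq:quad} up to the first $t$ with $\lambda_B^t\sigma\ge\sqrt\sigma$.
For small enough $\sigma$, this gives
\[
\phi_t=\lambda_B^t\sigma n^{-1/2}(\widetilde Z+\Xi),\qquad \|\Xi\|_\infty\le1/B .
\]
Apply Eq.~\ref{eq:quad} again from this state, until the prefactor first exceeds $(\log B)^{-2}$.
Call the resulting prefactor $\omega_0$, and reset the clock to zero.
The quadratic error is $O(\omega_0^2z_*^2)=o(\omega_0)$.
Writing $v=\log h$, we obtain, uniformly,
\begin{equation}\label{eq:start}
v_{0,j}(x)=\omega_0\big(Z_{c(x)j}+o(1)\big),\qquad \bar h_{0,j}=1+o(\omega_0).
\end{equation}

\paragraph{A scalar comparison}
Define
\[
G(z)=\log\big((1-\eta)e^z+\eta\rho e^{sz}+\eta\delta\big).
\]
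This function is increasing and convex, with $G(0)=0$ and $\lambda z\le G(z)\le\lambda z+Cz^2$.
For $z\ge0$ we also have $sz-C\le G(z)\le sz$.

We use the classical Poincar\'e--Koenigs linearization $\Psi(z)=\lim_lG^{\circ l}(z/\lambda^l)$, for $z\ge0$.
The sequence increases in $l$.
The quadratic bound keeps it below $2z$ for small $z$, and iterating $G$ makes the limit finite for all $z$.
Thus $\Psi$ is convex, $\Psi(0)=0$, $\Psi(z)\ge z$, and $\Psi(\lambda z)=G(\Psi(z))$.
For $z,d\ge0$ and integers $l\ge0$, it follows that
\begin{equation}\label{eq:Psi}
\Psi(z+d)\ge\Psi(z)+d,\qquad \Psi(\lambda z)\le s\Psi(z),\qquad \Psi(z)\le s^{-l}\Psi(\lambda^lz)+C .
\end{equation}

These inequalities have three consequences.
First, $\Psi(z)\le C\max\{z,z^P\}$ with $P=\log s/\log\lambda\ge3$.
Second, $\Psi(z)\ge z^3/C$ for $z\ge1$.
Third, convexity bounds the slope at $z$ by $C\Psi(z)/z$, so $\Psi((1+o(1))z)=(1+o(1))\Psi(z)$ uniformly in $z$.

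Let $\omega_t=\omega_0\lambda^t$, and let $t_b$ be the last time with $\Psi(\omega_tz_*)\le\theta z_*^2$.
Put $t_a=t_b-\lceil\log2/\log\lambda\rceil$, which is positive for large $B$.
The cubic lower bound gives $\omega_{t_b}=O(z_*^{-1/3})=o(1)$.
For $0<z\le z_*$, use the last inequality of Eq.~\ref{eq:Psi} with the largest $l$ such that $\lambda^lz\le z_*$.
Since $\lambda^2\le s$, we get
\begin{equation}\label{eq:sub}
\Psi(\omega_tz)\le\theta sz^2+C\qquad(t\le t_b,\ 0\le z\le z_*).
\end{equation}

\paragraph{Step 2: the extreme entries separate}
Write $Z=Z_{c(x)j}$ and $e_t=\max_j|\bar h_{t,j}-1|$.
We prove by induction, for $t\le t_a$, that $e_t\le\omega_t$ and that there is $E_t\le1$ with
\begin{equation}\label{eq:sand}
\begin{gathered}
-\omega_t(|Z|+E_t)\le v_{t,j}(x)\le\Psi\big(\omega_t(|Z|+E_t)\big),\\
v_{t,j}(x)\ge\Psi\big(\omega_t(Z-E_t)\big)\quad\text{whenever }Z\ge1 .
\end{gathered}
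\end{equation}
The quadratic bound on $G$ gives $\Psi(z)=z+O(z^2)$ near zero.
So Eq.~\ref{eq:start} starts the induction with $E_0=o(1)$ and $e_0=o(\omega_0)$.

Assume the claim at time $t<t_a$.
Since $\omega_t\le\omega_{t_b}/2$, (G1) and Eq.~\ref{eq:sub} give
\[
B^{-o(1)}\le h^s\le B^{1/20},\qquad h^s\le Ce^{Z^2/40},\qquad |v|\le C\omega_t(1+|Z|)^P .
\]
Taylor's theorem then gives
\[
|h^s-1|\le C\omega_te^{Z^2/10},\qquad |h^s-1-s(h-1)|\le C\omega_t^2e^{Z^2/10}.
\]
By (G1), the row and column averages of these two quantities are $O(\omega_t)$ and $O(\omega_t^2)$.

Given $X_1$, Hoeffding's inequality shows that $|D_j-\E_\mu h_j^s|\le B^{-1/4}\le\omega_t^2$ for all $j$, except with probability decaying faster than any power of $B$.
On this event,
\[
D_j^{-\beta}=1-\beta s(\bar h_j-1)+O(\omega_t^2).
\]
Both $h_j(x)-1$ and $\bar h_j-1$ average to zero over $j$.
Therefore
\[
R_i=1-\beta s\avg_j\big[(h_{ij}^s-1)(\bar h_j-1)\big]+O(\omega_t^2)=1+O(\omega_t^2).
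\]
The exceptional batches are negligible because $U\le m$.
Lemma~\ref{lem:comp} now yields
\[
u_j=h_j^s\big(1-\beta s(\bar h_j-1)+O(\omega_t^2)\big),\qquad
\bar u_j=1+\gamma(\bar h_j-1)+O(\omega_t^2).
\]

The second formula gives $e_{t+1}\le e_t+C\omega_t^2$.
Summing, $e_{t+1}\le e_0+C'\omega_{t+1}^2\le\omega_{t+1}$.

Both $|\log(u/h^s)|$ and $|\log\bar u|$ are at most $d_t=C(e_t+\omega_t^2)$.
Recall that $T_0$ averages within a class.
If $v_{t,j}$ lies in $[L,L']$ on a class, then $v_{t+1,j}$ lies in $[G(L)-d_t,\,G(L')+d_t]$ on that class.
By $G(z)\ge\lambda z$ and the first inequality of Eq.~\ref{eq:Psi}, Eq.~\ref{eq:sand} holds at time $t+1$ with $E_{t+1}=E_t+d_t/\omega_{t+1}$.
Finally,
\[
E_{t+1}\le E_0+C\big(e_0/\omega_0+\omega_{t_a}\big)=o(1),
\]
which closes the induction.

\paragraph{Step 3: reaching a planted state}
A few classes have unusually large entries and may saturate before the others.
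We therefore use Lemma~\ref{lem:step} for the remaining rounds.
Put $y_t=\Psi(\omega_tz_*)/\log B$, so that $sy_t\le1/20$ for $t\le t_b$.
We claim that for $t_a\le t\le t_b$, the state $h_t$ is $(y_t,o(1))$-planted on $S_1$, and
\begin{equation}\label{eq:off}
h_{t,j}(x)\le B^{o(1)}\exp\Psi\big(\omega_t(|Z|+1)\big)\qquad\text{off }S_1 .
\end{equation}

At time $t_a$, this follows from Eq.~\ref{eq:sand}, (G1)--(G3), and $\Psi(\omega_t(z_*\pm2))=(1+o(1))\Psi(\omega_tz_*)$.
Suppose it holds at time $t<t_b$.
Off $S_1$ we have $|Z|+1\le z_*$, so Eq.~\ref{eq:sub} gives $h^s\le B^{o(1)}e^{Z^2/10}$.
Thus (Q2) holds with tolerance $o(1)$.
Lemma~\ref{lem:step} proves the claim at time $t+1$, because $y_t^+=sy_t$ and $\Psi(\lambda z)=s\Psi(z)+O(1)$.
The number $t_b-t_a$ is fixed, so the tolerance stays $o(1)$.

By the maximality of $t_b$, we have $y_{t_b}\ge y_0$.
Off $S$, $|Z|+1\le z_*/\lambda^{k-1}$ for large $B$.
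Eqs.~\ref{eq:Psi} and~\ref{eq:off} then give $h_{t_b}\le B^{s^{1-k}+o(1)}\le B^\xi$ off $S$.
Hence $h_{t_b}$ is $(y_{t_b},\xi)$-planted on $S$ and satisfies (Q1).

Proposition~\ref{prop:amp} gives $\PP(Y_t\notin S(X))\le B^{-\Delta/4}$ for all $t\ge t_b+t_0$.
Each column of $S$ contains at most $B^\xi$ classes, so
\[
H\big(c(X)\mid Y_t\big)\le\log2+\xi\log B+B^{-\Delta/4}\log m\le\varepsilon\log m .
\]
The total number of rounds used is $O(\log(\sqrt n/\sigma)+\log\log B)$.
This is $O(\log(1/\sigma))$ for small $\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
We may assume $\delta\le1/2$, since otherwise the bound is trivial for large $C_\beta$.

\paragraph{The limit of many prototypes}
Let $\varphi(z)=(1+z^s)^{-\beta}$.
Start from a random vector with independent entries $H_{0,c}=e^{\sigma g_c-\sigma^2/2}$, and iterate
\[
u_c=\frac{H_c^\gamma f_c}m,\qquad f_c=a'+a\sum_{d\ne c}\varphi(H_d/H_c),\qquad H^+=(1-\delta)u+\delta\bar u .
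\]
Here $a'=1/\E H_1^\gamma$ and $a=2/\E(H_1^s+H_2^s)^{1-\beta}$ are deterministic, and $a'\le a\le2a'$.
The vector $H_t$ is exchangeable, with $\E\bar H_t=1$.

For fixed $t$, the columns of $h_t$ equal independent copies of $H_t$, up to a uniform factor that tends to one in probability as $K\to\infty$.
This follows by induction on $t$.
For each of the $m^2$ possible batches, the law of large numbers and exchangeability show that $R_1$ and $R_2$ have the same limit.
Lemma~\ref{lem:comp} then gives the displayed update.
Consequently $A_t=\E\max_cu_{t,c}/m$.

\paragraph{A single prototype}
Almost surely, we can relabel the classes so that $H_1>\dots>H_m$.
The update preserves this order.
Put $r_c=H_c/H_1$ and $\Sigma_t=\sum_cr_{t,c}$.

If $r\le z\le1$, then $z\le\sqrt r$ or $z/r\ge1/\sqrt r$.
Since $s\ge1$, there is $c_0=c_0(\beta)>0$ with
\[
\varphi(z)-\varphi(z/r)\ge\min\big\{\varphi(\sqrt r)-\varphi(1),\ \varphi(1)-\varphi(1/\sqrt r)\big\}\ge c_0(1-r).
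\]
The same lower bound holds for $\varphi(r)-\varphi(1/r)$.
These bounds cover $c-1$ terms of $f_1-f_c$, and the other terms are nonnegative.
Thus $f_1-f_c\ge ac_0(c-1)(1-r_c)$.

Now use $f_1\le am$, $r^\gamma\ge r$, $1-r^\gamma\ge\gamma(1-r)$ and $\bar u=\bar H^+$.
We obtain
\[
1-r_c^+=\Big(1-\frac{u_c}{u_1}\Big)\Big(1-\frac{\delta\Sigma_{t+1}}m\Big)
\ge(1-r_c)\Big(\gamma+\frac{c_0(c-1)r_c}m\Big)\Big(1-\frac{\delta\Sigma_{t+1}}m\Big).
\]
Let $\Sigma_*=\limsup_t\Sigma_t$ and $e_*=1-\gamma+2\delta\Sigma_*/m>0$.
For all large $t$,
\[
1-r_c^+\ge(1-r_c)\Big(1-e_*+\frac{c_0(c-1)r_c}{2m}\Big).
\]

For $c\ge2$, the positive gap $1-r_c$ therefore grows geometrically while $r_c\ge4me_*/(c_0(c-1))$.
Also, $r_c$ increases by at most $e_*$ in one round.
Hence $\limsup_tr_{t,c}\le4me_*/(c_0(c-1))+e_*$.
Summing over $c$ gives $\Sigma_*\le1+Cme_*\log m$, with $C$ depending only on $\beta$.
Dividing by $\Sigma_*\ge1$,
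\begin{equation}\label{eq:pure}
1/\Sigma_*\ge1-C_\beta\big(\delta+m(1-\gamma)\big)\log m\qquad\text{almost surely.}
\end{equation}

\paragraph{Averaging over prototypes}
Since $\max_cu_c\ge\max_cH_c^+$, we have $A_t\ge\E[\bar H_{t+1}/\Sigma_{t+1}]$.
It remains to rule out concentration of mass on exceptional prototypes.

The update gives $\bar H_{t+1}=a_t'\bar H_t^\gamma\chi_t$, where $|\log\chi_t|$ is bounded in terms of $m$.
Since $\gamma<1$, iterating shows that $\bar H_t$ equals a deterministic number times $\bar H_0^{\gamma^t}$, up to a factor bounded above and below uniformly in $t$.
The identity $\E\bar H_t=1$ bounds that number, because $\bar H_0^{\gamma^t}\ge\min\{1,\bar H_0\}$.
Thus $\sup_t\bar H_t\le C(1+\bar H_0)$, where $C$ may depend on $m,\gamma,\sigma$.

Let $1-\varepsilon_0$ be the right side of Eq.~\ref{eq:pure}.
Dominated convergence gives $\E[\bar H_t(1-\varepsilon_0-1/\Sigma_t)_+]\to0$.
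Since $\E\bar H_t=1$, we conclude that $\liminf_tA_t\ge1-\varepsilon_0$. \qed

\end{document}
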